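# Adaptive Convex Penalties: Which estimates are needed for support recovery?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency and support recovery theorem of El Halabi, Bach and Cevher for adaptive estimators with general convex regularizers. The proof compares the objective at its minimizer with its value at two other points, and uses neither epi-convergence nor subgradients. We also settle an ambiguity in the hypothesis. The original argument treats the decomposability constant as independent of the point. We show that asymptotic normality does not need this, while support recovery can fail without it.

## 1 Introduction

In *structured sparsity*, prior knowledge on the support of an unknown vector is encoded by a set function, which is then relaxed to a convex penalty [2, 7]. These penalties are usually not separable, and they need be neither norms nor smooth on the true support.

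Adaptive weights nevertheless give them the guarantees that Zou [9] established for the adaptive Lasso. The main theorem of El Halabi, Bach and Cevher [3, Theorem 2] states that the reweighted estimator is asymptotically normal and recovers any *strongly stable* support, with no irrepresentability condition.

The proof in [3], the only one we know for general regularizers, follows [6, 9]. It computes the pointwise limit of a rescaled objective, using an upper bound on subgradients. It then passes to minimizers by an epi-convergence theorem for random convex functions, whose limit here is infinite off a subspace. Finally, it excludes false positives through the optimality conditions and a lower bound on subgradients.

For separable penalties, more direct arguments are available. Fan and Li [4] prove a rate, then show that deleting the irrelevant coordinates lowers the objective, and then derive normality from the stationarity equations. Zou and Zhang [10, Theorem 3.1] and Amann and Schneider [1, Proposition 3] obtain rates for weighted $\ell_1$-penalties by comparing objective values, and turn to optimality conditions for the support. This suggests the question:

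> Do comparisons of objective values alone give both the limit law and the support, for a general convex regularizer?

Two comparisons suffice. The devices themselves, comparing values and deleting coordinates, come from the works above. We center the first comparison at the least-squares fit on the true support, so that it gives the limit law and not just a rate, and we replace separability by one elementary inequality. Our contributions are as follows:

- We prove the theorem of [3] from the local Lipschitz continuity of convex functions and the central limit theorem for least squares, under weaker hypotheses (Section 2.2).
- We show that the constant in strong stability must be understood as uniform, which is how the proof in [3] uses it. Otherwise the recovery claim is false (Section 2.3).
- We give short proofs of two companion results of [3]: the necessary condition for recovery (Section 2.1) and the passage from discrete to continuous stability (Section 3). The main proof uses neither.

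Proofs are collected in the Appendix. The whole proof of the main theorem is in Section 5.2.

**Notation.** Let $V=\{1,\dots,d\}$. For $J\subseteq V$, the vector $w_J$ agrees with $w$ on $J$ and vanishes on $J^c$, and $\mathbb R^J$ is the space of such vectors. Inverses of principal submatrices $Q_{JJ}$ act on $\mathbb R^J$. Absolute values, powers and the product $\circ$ act coordinatewise. **The norm $\|\cdot\|$ without subscript is the $\ell_\infty$-norm.** We set $\overline{\mathbb R}_+=[0,\infty]$ and $\infty\cdot0=0$. A function $\Phi$ is *absolute* if $\Phi(w)=\Phi(|w|)$, *normalized* if $\Phi(0)=0$, and *monotone* if it is non-decreasing in each $|w_i|$.

## 2 Support recovery with convex penalties

We work in the model $y=Xw^*+\epsilon$. The design $X\in\mathbb R^{n\times d}$ is deterministic, and the entries of $\epsilon$ are i.i.d. with mean $0$ and variance $\sigma^2$. As in [3, 9], $d$ and $w^*$ are fixed, $n\to\infty$, and

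$$
Q_n:=\frac{X^\top X}{n}\to Q\succ0,\qquad \xi:=\frac{X^\top\epsilon}{\sqrt n}\xrightarrow{d}\mathcal N(0,\sigma^2Q). \tag{1}
$$

The second limit is the central limit theorem invoked in [3]. By Lindeberg's criterion, it holds if the rows of $X$ are uniformly $o(\sqrt n)$. This follows from $Q_n\to Q$ when the rows are the first $n$ terms of a fixed sequence.

### 2.1 Continuous stable supports

We first recall the notions introduced in [3].

**Definition 1 (Decomposability and stability).** A function $\Phi:\mathbb R^d\to\overline{\mathbb R}_+$ is *decomposable* at $v\in\mathbb R^J$ w.r.t. $J$, with constant $M>0$, if

$$
\Phi(v+\Delta)\ge\Phi(v)+M\|\Delta\|\qquad\text{for all }\Delta\in\mathbb R^{J^c}. \tag{2}
$$

The set $J$ is *weakly stable* if $\Phi$ is decomposable at some $v$ with support $J$. It is *strongly stable* if $\Phi$ is decomposable at every $v\in\mathbb R^J$.

We call strong stability *uniform* if one constant serves for all $v$, and *pointwise* if the constant may depend on $v$. The wording in [3] allows the pointwise reading. However, the constant there is written $M_J$, and the proof applies the same $M_J$ at random points that vary with $n$. We treat both readings.

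Weak stability is necessary for a support to be selected.

**Theorem 1** (cf. [3, Theorem 1])**.** *Let $\Phi$ be normalized, absolute and convex, let $L$ be differentiable and strongly convex, and let $\lambda>0$. If $z$ has a Lebesgue density, then almost surely any minimizer of $L(w)-z^\top w+\lambda\Phi(w)$ has a weakly stable support.*

### 2.2 Adaptive estimation

Fix $\alpha\in(0,1)$ and an initial estimator $w^0=w^*+O_P(n^{-1/2})$. The adaptive estimator of [3] is

$$
\hat w\in\operatorname*{arg\,min}_{w\in\mathbb R^d}\ \tfrac12\|y-Xw\|_2^2+\lambda_n\Phi(c\circ|w|),\qquad c=|w^0|^{\alpha-1}. \tag{3}
$$

An infinite weight $c_i$ imposes $w_i=0$. As in [3], the minimizer is assumed to exist, which is automatic if $\Phi$ is normalized and lower semi-continuous (l.s.c.).

Let $J=\operatorname{supp}(w^*)$, and let $\tilde w$ be the *oracle* estimator, which minimizes $\|y-Xw\|_2$ over $\mathbb R^J$. By (1),

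$$
\sqrt n(\tilde w-w^*)=(Q_n)_{JJ}^{-1}\,\xi_J\xrightarrow{d}\mathcal N(0,\sigma^2Q_{JJ}^{-1}). \tag{4}
$$

A convex function is Lipschitz on some ball around any interior point of its domain [8, Theorem 10.4]. Combined with decomposability at that point, this gives a global lower bound.

**Lemma 1.** *Let $\Phi:\mathbb R^d\to\overline{\mathbb R}_+$ be convex, and finite and $K$-Lipschitz on a ball $U$ centered at $a\in\mathbb R^J$. If $\Phi$ is decomposable at $a$ w.r.t. $J$ with constant $M$, then*

$$
\Phi(v)-\Phi(a)\ge M\|v_{J^c}\|-K\|v_J-a\|\qquad\text{for all }v\in\mathbb R^d.
$$

**Theorem 2 (Consistency and support recovery).** *Let $\Phi:\mathbb R^d\to\overline{\mathbb R}_+$ be convex, with $a:=|w^*|^\alpha\in\operatorname{int}\operatorname{dom}\Phi$. Suppose that $\lambda_n/\sqrt n\to0$ and $\lambda_n/n^{\alpha/2}\to\infty$.*

*(i) If $\Phi$ is decomposable at $a$ w.r.t. $J$, then $\sqrt n(\hat w-\tilde w)\xrightarrow{P}0$. In particular, $\hat w$ is consistent and*

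$$
\sqrt n(\hat w_J-w^*_J)\xrightarrow{d}\mathcal N(0,\sigma^2Q_{JJ}^{-1}).
$$

*(ii) If $\Phi$ is decomposable w.r.t. $J$, with one constant, at all $v\in\mathbb R^J$ near $a$, then also*

$$
P(\operatorname{supp}(\hat w)=J)\to1.
$$

Strong stability with a constant $M_J$ implies both hypotheses, so this contains [3, Theorem 2]. Stability is needed only near $a$, and $\Phi$ need not be normalized, absolute or monotone.

Part (i) comes from comparing $\hat w$ with $\tilde w$, and part (ii) from comparing $\hat w$ with $\hat w_J$. Both comparisons use only values of $\Phi$. Convergence in distribution enters only through the explicit formula (4).

### 2.3 Uniform and pointwise stability

Under pointwise strong stability, Theorem 2(i) still gives consistency and asymptotic normality. Support recovery can fail, though only for a nowhere dense set of signals.

**Proposition 1.** *Let $\alpha$ and $\lambda_n$ be as in Theorem 2.*

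*(a) The function*

$$
\Phi(v)=\sqrt{(|v_1|-1)_+^2+v_2^2}+\tfrac12\big(|v_1|+|v_2|-1\big)_+^2
$$

*is finite, normalized, absolute, monotone and convex, and $J=\{1\}$ is pointwise strongly stable. Yet for $w^*=(1,0)$, $Q_n=I$, standard Gaussian noise and $w^0$ the least-squares estimator,*

$$
\limsup_n P(\operatorname{supp}(\hat w)=J)\le\tfrac12.
$$

*(b) If $J$ is pointwise strongly stable w.r.t. a convex $\Phi$, then $P(\operatorname{supp}(\hat w)=J)\to1$ for all $w^*$ in a dense open subset of*

$$
W=\{w:\operatorname{supp}(w)=J,\ |w|^\alpha\in\operatorname{int}\operatorname{dom}\Phi\}.
$$

In a related observation for non-adaptive convex penalties, Hejný et al. [5] show that the rescaled error can converge in distribution while its sign pattern does not converge to that of the limit.

## 3 Support recovery with combinatorial penalties

The difficulty of Section 2.3 does not affect the applications in [3]. Let $F:2^V\to\overline{\mathbb R}_+$ be non-decreasing and finite on singletons, with $F(\varnothing)=0$. For $p\in(1,\infty]$ and $1/p+1/q=1$, set

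$$
F_p(w)=\tfrac1qF(\operatorname{supp}(w))+\tfrac1p\|w\|_p^p.
$$

For $p=\infty$, the last term is $0$ if $\|w\|\le1$ and $\infty$ otherwise. The non-homogeneous relaxation $\Theta_p$ is the largest l.s.c. convex minorant of $F_p$. The homogeneous relaxation $\Omega_p$ is the largest such minorant that is positively homogeneous [3, 7].

Following [3], $J$ is *strongly stable w.r.t. $F$* if $F(A\cup\{i\})>F(A)$ for all $A\subseteq J$ and $i\notin J$. There are finitely many such pairs, so some $m\in(0,\infty)$ satisfies $F(A\cup\{i\})\ge F(A)+m$ for all of them.

The next result is obtained in [3] from variational forms of the two relaxations. It also follows directly from their maximality.

**Proposition 2.** *If $J$ is strongly stable w.r.t. $F$ and $\Phi\in\{\Omega_p,\Theta_p\}$, then*

$$
\Phi(w)\ge\Phi(w_J)+m^{1/q}\|w_{J^c}\|_p\qquad\text{for all }w\in\mathbb R^d.
$$

*In particular, $J$ is uniformly strongly stable w.r.t. $\Phi$.*

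**Corollary 1** (cf. [3, Corollary 2])**.** *Let $J=\operatorname{supp}(w^*)$ be strongly stable w.r.t. $F$. If $p=\infty$, assume also that $\|w^*\|<1$ and $F(J)<\infty$, the latter being automatic for $J\ne V$. With $\lambda_n$ as in Theorem 2, both of its conclusions hold for $\Omega_p$ and for $\Theta_p$.*

## 4 Conclusion

The guarantees of the adaptive estimator follow from the fact that its objective value is no larger than those of the oracle estimator and of its own truncation. The first comparison gives the limit law and needs decomposability at one point. The second gives the support and uses a locally uniform constant. This uniformity cannot be dropped in general, and discrete strong stability supplies it for both relaxations of a combinatorial penalty.

## References

[1] N. Amann and U. Schneider. Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. arXiv:1810.02665.

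[2] F. Bach. Structured sparsity-inducing norms through submodular functions. *NIPS*, 2010.

[3] M. El Halabi, F. Bach and V. Cevher. Combinatorial penalties: Which structures are preserved by convex relaxations? *AISTATS*, 2018. arXiv:1710.06273.

[4] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 96:1348–1360, 2001.

[5] I. Hejný, J. Wallin, M. Bogdan and M. Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.

[6] K. Knight and W. Fu. Asymptotics for lasso-type estimators. *Ann. Statist.*, 28:1356–1378, 2000.

[7] G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240.

[8] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[9] H. Zou. The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.*, 101:1418–1429, 2006.

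[10] H. Zou and H. H. Zhang. On the adaptive elastic-net with a diverging number of parameters. *Ann. Statist.*, 37:1733–1751, 2009.

## 5 Appendix

### 5.1 Necessary conditions (Proof of Theorem 1)

As in [3], we show that the exceptional values of $z$ lie on finitely many graphs.

Let $\hat w$ be a minimizer, with support $\hat J$. Then $s=(z-\nabla L(\hat w))/\lambda$ is a subgradient of $\Phi$ at $\hat w$. For $\Delta\in\mathbb R^{\hat J^c}$, the value $\Phi(\hat w+\Delta)$ does not depend on the signs of $\Delta$, so

$$
\Phi(\hat w+\Delta)\ge\Phi(\hat w)+\sum_{i\notin\hat J}|s_i|\,|\Delta_i|.
$$

Thus $\hat J$ is weakly stable unless $z$ lies in one of the sets $N_i=\{z:\hat w_i=0,\ z_i=\partial_iL(\hat w)\}$.

To show that $N_i$ is null, we may assume that $\Phi$ is l.s.c., since a minimizer of the objective also minimizes its l.s.c. hull. By strong convexity, $\hat w$ then exists, is unique and is Lipschitz in $z$, so $N_i$ is closed. For $z\in N_i$, the point $\hat w$ is also the unique minimizer on the hyperplane $w_i=0$, where the objective does not involve $z_i$. Hence $z_i=\partial_iL(\hat w)$ is determined by the other coordinates of $z$, and $N_i$ is null by Fubini's theorem. ∎

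### 5.2 Sufficient conditions (Proof of Lemma 1 and Theorem 2)

**Proof of Lemma 1.** If $v\in U$, then $a+v_{J^c}\in U$, and

$$
\Phi(v)\ge\Phi(a+v_{J^c})-K\|v_J-a\|\ge\Phi(a)+M\|v_{J^c}\|-K\|v_J-a\|.
$$

For general $v$, apply this to $a+t(v-a)$ with $t>0$ small, and use the convexity inequality $\Phi(a+t(v-a))-\Phi(a)\le t\,(\Phi(v)-\Phi(a))$. ∎

**Proof of Theorem 2.** Take $U$ and $K$ as in Lemma 1. All inequalities below are asserted on events of probability tending to one, on which in particular $c_J$ is finite. Put

$$
u=\sqrt n(\hat w-\tilde w),\qquad \hat v=c\circ|\hat w|,\qquad \tilde v=c\circ|\tilde w|.
$$

Off $J$, we have $\sqrt n\,w^0_{J^c}=O_P(1)$, and so

$$
\lambda_n\|\hat v_{J^c}\|\ge\beta_n\|u_{J^c}\|,\qquad\text{where }\ \beta_n:=\frac{\lambda_n}{n^{\alpha/2}}\,\big\|\sqrt n\,w^0_{J^c}\big\|^{\alpha-1}\xrightarrow{P}\infty. \tag{5}
$$

On $J$, both $w^0_i$ and $\tilde w_i$ are within $O_P(n^{-1/2})$ of $w_i^*\neq0$, and $\|\hat v_J-\tilde v\|\le\|c_J\|\,\|u\|/\sqrt n$. Therefore

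$$
\|\tilde v-a\|=O_P(n^{-1/2}),\qquad \|\hat v_J-a\|\le O_P(n^{-1/2})\,(1+\|u\|). \tag{6}
$$

Let $g(w)=X^\top(Xw-y)/\sqrt n=Q_n\sqrt n(w-w^*)-\xi$, which is $O_P(1)$ at any $\sqrt n$-consistent estimator. If the objective in (3) is finite at $w$, then expanding the square and using the minimality of $\hat w$ gives

$$
\tfrac12h^\top Q_nh+g(w)^\top h+\lambda_n\big(\Phi(\hat v)-\Phi(c\circ|w|)\big)\le0,\qquad h=\sqrt n(\hat w-w). \tag{7}
$$

*(i) Take $w=\tilde w$, so that $h=u$.* By (6), $\tilde v\in U$, and hence $\Phi(\tilde v)\le\Phi(a)+K\|\tilde v-a\|$. The normal equations give $g(\tilde w)_J=0$. Bounding $\Phi(\hat v)$ in (7) by Lemma 1, and using (5), (6) and $\lambda_n/\sqrt n\to0$, we obtain

$$
\begin{aligned}
\tfrac12u^\top Q_nu+\big(M\beta_n-\|g(\tilde w)\|_1\big)\|u_{J^c}\|
&\le K\lambda_n\big(\|\hat v_J-a\|+\|\tilde v-a\|\big)\\
&\le o_P(1)\,(1+\|u\|).
\end{aligned}
$$

The coefficient of $\|u_{J^c}\|$ tends to $\infty$ in probability, so this term can be dropped. Since $Q_n\to Q\succ0$, we get $\|u\|^2/(1+\|u\|)\xrightarrow{P}0$, that is, $u\xrightarrow{P}0$. The limit law follows from (4) and Slutsky's theorem.

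*(ii) Take $w=\hat w_J$, so that $h=u_{J^c}$.* By (i) and (6), $\hat v_J\xrightarrow{P}a$. So $\Phi(\hat v_J)$ is finite and $\Phi(\hat v)-\Phi(\hat v_J)\ge M\|\hat v_{J^c}\|$, where $M$ is the common constant. Now (7) and (5) give

$$
\big(M\beta_n-\|g(\hat w_J)\|_1\big)\|u_{J^c}\|\le0.
$$

By (i), $\hat w_J$ is $\sqrt n$-consistent, so the coefficient again tends to $\infty$ in probability. Hence $P(\hat w_{J^c}=0)\to1$. For $i\in J$, we have $\hat w_i\xrightarrow{P}w_i^*\ne0$, which completes the proof. ∎

### 5.3 Pointwise stability (Proof of Proposition 1)

(a) The first term of $\Phi$ is the Euclidean norm of a pair of non-negative convex functions. The second is half the square of such a function. So $\Phi$ is convex, and it is visibly finite, normalized, absolute and monotone.

If $|t|\le1$, then $\Phi(t,\delta)-\Phi(t,0)\ge|\delta|$. If $s=|t|-1>0$, then

$$
\Phi(t,\delta)-\Phi(t,0)=s|\delta|+\big(\sqrt{s^2+\delta^2}-s\big)+\tfrac12\delta^2. \tag{8}
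$$

This is at least $s|\delta|$, so $J=\{1\}$ is pointwise strongly stable.

In the stated model, $w^0=w^*+\xi/\sqrt n$ with $\xi\sim\mathcal N(0,I)$. The loss equals $\frac n2\|w-w^0\|_2^2$ up to a constant, and $\tilde w=(w_1^0,0)$. By Theorem 2(i),

$$
s_n:=c_1|\hat w_1|-1=|w_1^0|^\alpha-1+o_P(n^{-1/2})=\frac{\alpha\xi_1+o_P(1)}{\sqrt n}.
$$

Thus $P(s_n\le0)\to\frac12$ and $\lambda_ns_n\xrightarrow{P}0$.

Suppose that $s_n>0$ and $\hat w_2=0$. By (8), moving the second coordinate from $0$ towards $w_2^0$ changes the objective at rate $\lambda_nc_2s_n-n|w_2^0|$. This rate must be non-negative, which means that

$$
n^{\alpha/2}|\xi_2|^{2-\alpha}\le\lambda_ns_n.
$$

In probability, the left side tends to $\infty$ and the right side to $0$. Therefore $P(\hat w_2=0)\le P(s_n\le0)+o(1)=\frac12+o(1)$.

(b) The set $W$ is open in $\mathbb R^J$. For each integer $k\ge1$, let $C_k$ consist of those $w\in W$ for which (2) holds at $|w|^\alpha$ with $M=1/k$. By convexity, it suffices to check (2) for small $\Delta$. Since $\Phi$ is continuous on the interior of its domain, $C_k$ is therefore closed in $W$.

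The sets $C_k$ cover $W$, so by Baire's theorem the union of their interiors is open and dense in $W$. The map $w\mapsto|w|^\alpha$ is a local homeomorphism from $W$ to $\mathbb R^J$. Hence Theorem 2(ii) applies at every point of this union. ∎

### 5.4 From discrete to continuous stability (Proof of Proposition 2 and Corollary 1)

**Proof of Proposition 2.** We claim that

$$
F_p(w)\ge F_p(w_J)+m^{1/q}\|w_{J^c}\|_p.
$$

We may assume that $w_{J^c}\ne0$ and $F_p(w)<\infty$. Then $F(\operatorname{supp}(w))\ge F(\operatorname{supp}(w_J))+m$ by monotonicity and stability. For $p<\infty$, the claim follows from Young's inequality $\frac mq+\frac1p\|w_{J^c}\|_p^p\ge m^{1/q}\|w_{J^c}\|_p$. For $p=\infty$, it follows from $\|w_{J^c}\|\le1$.

Consequently, $w\mapsto\Phi(w_J)+m^{1/q}\|w_{J^c}\|_p$ is an l.s.c. convex minorant of $F_p$, and it is positively homogeneous when $\Phi=\Omega_p$. By maximality, it is at most $\Phi$. ∎

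**Proof of Corollary 1.** By Proposition 2 and Theorem 2, it remains to check that $a=|w^*|^\alpha\in\operatorname{int}\operatorname{dom}\Phi$. Recall that $0\le\Phi\le F_p$.

For $p<\infty$, the function $\Phi$ is finite on the coordinate axes, and hence everywhere by convexity. For $p=\infty$, its domain contains the signed unit coordinate vectors, so $0$ is an interior point. The domain also contains $ta$ for some $t>1$, so $a$ is an interior point by convexity. ∎
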